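# Run size and effect heredity in factorial experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effect heredity is routinely invoked when an experiment has far fewer runs than effects. We study how many runs it saves. Suppose that a response on $q$ two-level factors is observed with Gaussian noise and lies in a weakly hereditary model with $s\le q^{1/3}$ effects, with no restriction on their orders or sizes. We show that the best one-stage design needs on the order of $s^2\log q$ runs to estimate it to within the noise variance. We then construct a randomized design with $O(\log s)$ stages that needs only $O(s\log^2 s\log q)$ runs. The procedure takes polynomial time, tolerates departures from heredity, and is minimax in probability up to a factor $\log^2 s$. Without noise, $O(s\log q)$ runs suffice, and this is optimal.

## 1. Introduction

An experiment on many factors can afford only a small fraction of the level combinations. Its effects are therefore aliased, and the analysis must rely on assumptions about which effects can be active together.

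Take $q$ factors at two levels. Write a level combination as $x\in\mathbb F_2^q$, and identify an effect $A\subseteq\{1,\ldots,q\}$ with its indicator vector. Then $A+A'$ is a symmetric difference and $|A|$ is the order of $A$. A run at $x$ gives

$$
Y=f(x)+\varepsilon,\qquad f=\sum_A\beta_A\chi_A,\qquad \chi_A(x)=(-1)^{A\cdot x},
\tag{1.1}
$$

with independent errors $\varepsilon\sim N(0,\sigma^2)$. The parents of $A$ are the sets $A\setminus\{i\}$, $i\in A$. A model is a set of effects. It obeys *strong heredity* if it contains all parents of its members, and *weak heredity* if it contains at least one parent of each nonempty member [Chipman (1996)].

Hamada and Wu (1992) introduced heredity in order to resolve complex aliasing. Yuan, Joseph and Zou (2009) showed how to impose it for hierarchies of any depth. Following Breiman (1995), they freeze a set of initial estimates and fit only their multipliers, on which heredity becomes a system of linear constraints. Their theory assumes a nonsingular limiting Gram matrix. Ye and Yang (2019) obtained minimax rates for two-way interactions under a sparse Riesz condition. Both assumptions say that the aliasing has already been resolved. This leaves open how many runs are needed to resolve it.

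When parents are large enough to be detected, one can search forward from them [Hao and Zhang (2014), Abbe et al. (2021)]. Heredity itself gives no such guarantee. There are at most $(eq)^s$ weakly hereditary models of size $s$, so $O(s\log q)$ unrestricted linear measurements of $\beta$ would suffice [Baraniuk et al. (2010)]. A factorial run, however, is a very special linear measurement.

For such measurements, sparse Walsh–Hadamard algorithms [Kushilevitz and Mansour (1993), Amrollahi et al. (2019)] and restricted isometry bounds [Haviv and Regev (2017)] are available. The best of these need about $sd\log q$ runs for $s$ effects of order at most $d$, up to logarithmic factors. Weak heredity allows $d=s-1$, and we know of no earlier guarantee that is subquadratic in $s$ in this case. The closest work is that of Cevher et al. (2017). They showed that adaptive importance sampling can exploit block sparsity of a one-dimensional spectrum, whereas nonadaptive sampling cannot. The gain there is logarithmic.

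In this paper we show that, under weak heredity, the quadratic bound is exact for one-stage designs, and that a few follow-up experiments reduce it to a nearly linear one. Follow-up runs are a classical remedy for aliasing [Meyer, Steinberg and Box (1996)], but ours do not start from the main effects. We first estimate the active coefficients without knowing which effects they belong to. We then learn the differences between nearby effects, and tie these effects into groups with a single unknown multiplier each. Heredity forces the number of groups to fall as their radius grows. The effects are identified only at the end.

Section 2 gives the main results, and Section 3 treats experiments without noise. The procedure is described in Section 4, and Section 5 discusses its limitations. All proofs are in the Appendix.

## 2. Run size under effect heredity

Let $1\le d\le s$. Write $\mathcal F^N(s,d)$ for the functions whose nonzero coefficients lie in a model with at most $s$ effects, each of order at most $d$. The classes $\mathcal F^W(s,d)$ and $\mathcal F^S(s,d)$ require this model to obey weak or strong heredity, respectively. Norms and inner products are averages over the domain, so that $\|f\|^2=\sum_A\beta_A^2$. We take $q\ge2$ and put $\ell=\log(qs)$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

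In a *$k$-stage experiment*, the runs of each stage are chosen, possibly at random, using only the responses of earlier stages. The *run size* of a class is the smallest number of runs for which

$$
P(\|\hat f-f\|^2\le\sigma^2)\ge 2/3
\tag{2.1}
$$

can be guaranteed over the class.

Our classes allow a parent to have coefficient zero. When $\sigma>0$, requiring every coefficient of the model to be nonzero changes none of the results. Indeed, the law of the data is continuous in $f$ in total variation, so a guarantee such as (2.1) passes to limits.

### 2.1. Strong heredity principles

An effect of order $r$ brings $2^r$ effects into a strongly hereditary model. Hence

$$
\mathcal F^S(s,s)\subseteq\mathcal F^W(s,\lfloor\log_2s\rfloor).
\tag{2.2}
$$

This bound on the order already makes nearly linear one-stage designs possible.

### 2.2. Weak heredity principles

Weak heredity behaves differently. Let $\Omega$ be the subcube obtained by fixing the levels of the first $a$ factors, and let $S$ be a set of $w$ other factors. The function $1_\Omega\chi_S$ has the effects $S\cup T$, $T\subseteq\{1,\ldots,a\}$. Adding a chain from $\varnothing$ to $S$ gives a weakly hereditary model with $w+2^a$ effects. About $w\log q$ runs inside $\Omega$ are needed to learn $S$. A design that does not know $\Omega$ places, on average, only a fraction $2^{-a}$ of its runs there. Thus $w$ and $2^a$ add in the size of the model but multiply in the size of the design.

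On the other hand, a weakly hereditary model $\mathcal S$ is a connected subset of the cube. Going around a spanning tree gives a *tour* of fewer than $2s$ steps that visits all of $\mathcal S$ and changes one factor at each step. Cutting the tour shows that, for each integer $R\ge1$,

$$
\mathcal S\text{ can be partitioned into at most }\lceil 2s/R\rceil\text{ sets of Hamming diameter at most }R.
\tag{2.3}
$$

This is the property that follow-up experiments can use.

### 2.3. Theoretical properties

Our main result makes no assumption on $f$.

**Theorem 1.** *Let $1\le k\le\log_2(2d)$ be an integer, and let $n\ge Ck^2sd^{1/k}\ell$. There is a randomized $k$-stage experiment with at most $n$ runs such that, for every $f$ and every $\sigma\ge0$, with probability at least $0.9$,*

$$
\|\hat f-f\|^2\le Ck\inf_{g\in\mathcal F^W(s,d)}\|f-g\|^2+C\sigma^2\,\frac{k^2sd^{1/k}\ell}{n}.
\tag{2.4}
$$

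*The procedure does not use $\sigma$, and its number of arithmetic operations is polynomial in $n$ and $q$. For $k=1$ the result also holds with $\mathcal F^N(s,d)$ in place of $\mathcal F^W(s,d)$.*

A single follow-up experiment therefore replaces the factor $d$ by $\sqrt d$. Taking $k=\lfloor\log_2(2d)\rfloor$ replaces it by $\log^2(2d)$. The next theorem shows that both heredity and follow-up runs are needed for this.

**Theorem 2.** *Let $64\le s\le q^{1/3}$ and $\tau>0$. Suppose that an experiment with at most $n$ runs satisfies $P(\|\hat f-f\|^2\le\tau)\ge2/3$ for all $f\in\mathcal F$.*

*(a) If it has one stage, $\mathcal F=\mathcal F^W(s,d)$ and $d\ge2\log_2s$, then $n\ge csd\log q$, whatever the values of $\tau$ and $\sigma\ge0$.*

*(b) If it has one stage, $\mathcal F=\mathcal F^W(s,d)$, $d\ge2$ and $\sigma>0$, then*
$$n\ge \frac{csd\log q}{\log(1+d\tau/\sigma^2)}.$$

*(c) Let $\sigma>0$ and allow any number of stages. Then $n\ge c\sigma^2sd\log q/\tau$ if $\mathcal F=\mathcal F^N(s,d)$, and $n\ge c\sigma^2s\log q/\tau$ if $\mathcal F$ is $\mathcal F^W(s,d)$ or $\mathcal F^S(s,d)$.*

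Table 1 collects the consequences for $d=s$, using (2.2) for the last row.

**Table 1.** *Run size up to absolute constants, for $\sigma>0$, $64\le s\le q^{1/3}$ and $d=s$*

| | One stage | Any number of stages |
|---|---|---|
| No heredity | $s^2\log q$ | $s^2\log q$ |
| Weak heredity | $s^2\log q$ | between $s\log q$ and $s\log^2s\,\log q$ |
| Strong heredity | between $s\log q$ and $s\log s\,\log q$ | between $s\log q$ and $s(\log\log s)^2\log q$ |

The contrast in the middle row is not specific to criterion (2.1). Suppose that $Cs\log^2s\log q\le n<cs^2\log q$. By part (a), no one-stage experiment has any finite error bound over $\mathcal F^W(s,s)$. The sequential experiment has error $O(\sigma^2s\log^2s\log q/n)$, which by part (c) is optimal up to the factor $\log^2s$.

## 3. Experiments without noise

When the response is deterministic, as in many computer experiments, the logarithmic gap can be closed. Here it matters for the lower bounds that parents may have coefficient zero.

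**Theorem 3.** *Let $\sigma=0$.*

*(a) A randomized polynomial-time experiment with $\lceil\log_2s\rceil+1$ stages and at most $Cs\ell$ runs recovers each $f\in\mathcal F^W(s,s)$ exactly with probability at least $0.9$.*

*(b) Let $64\le s\le q^{1/3}$. Any experiment that recovers each $f\in\mathcal F^W(s,s)$ with probability at least $2/3$ needs $cs\log q$ runs. It needs $cs^2\log q$ runs if it has one stage, and also if its runs are chosen without randomization.*

## 4. Computation

We now describe the procedure of Theorem 1. For the analysis, fix a model $\mathcal S$ that attains the infimum in (2.4), and put $\rho^2=\sum_{A\notin\mathcal S}\beta_A^2$. The procedure does not know $\mathcal S$. We use two standard facts about binary codes.

(C.1) For every $R\ge1$ there is a binary matrix with $q$ columns and at most $R\lceil\log_2(q+1)\rceil$ rows such that any $D$ with $|D|\le R$ can be recovered from its image. This is syndrome decoding of BCH codes [MacWilliams and Sloane (1977)].

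(C.2) There is an absolute constant $\gamma\in(0,1)$ with the following property. For every $m$ there are $z_1,\ldots,z_L\in\mathbb F_2^m$, $L\le m/\gamma$, such that any $v\in\mathbb F_2^m$ can be recovered from the bits $z_l\cdot v$ when fewer than $\gamma L$ of them are wrong [Justesen (1972)].

In both cases construction and decoding take polynomial time.

A *signature matrix of range $R$* is the matrix of (C.1) for $2R$, stacked on $\lceil\log_2\{200s^3(q+1)^{4R}\}\rceil$ independent uniform rows. Such a matrix $H$ has $O(R\ell)$ rows. By a union bound, with probability at least $1-1/(200s)$,

$$
A,A'\in\mathcal S,\quad |D|\le4R,\quad H(A+A'+D)=0\quad\Longrightarrow\quad A+A'=D.
\tag{4.1}
$$

The signatures $HA$ and $HA'$ may be too short to identify $A$ or $A'$, but they identify $A+A'$ when the two effects are close. Let $R_j=\lceil d^{j/k}\rceil$, and let $H_1,\ldots,H_k$ be independent signature matrices of ranges $R_1,\ldots,R_k$.

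### 4.1. The initial experiment

The first stage is a union of random regular fractions. It adapts the sparse recovery schemes of Gilbert et al. (2012) and Hassanieh et al. (2012). Amrollahi et al. (2019) use a related combination of hashing and binary decoding.

**Lemma 1.** *Let $F$ be a function on $\mathbb F_2^m$, observed with noise variance $\sigma^2$. Let $t$ be the sum of its squared coefficients outside some set of at most $s$ effects. A one-stage random design with $Csm$ runs gives, in polynomial time, an estimate $\tilde F$ with at most $Cs$ terms such that $\|\tilde F-F\|^2\le C(t+\sigma^2)$ with probability at least $0.99$.*

Move the origin to a uniformly random level combination. This changes only the signs of the $\beta_A$, and is undone at the end. Apply Lemma 1 to $F(u)=f(H_1'u)$, replicating each run $k$ times. Write $\tilde F=\sum_{v\in V}b_v\chi_v$ with all $b_v\neq0$.

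We call the elements of $V$ *terms*, and $b_v^2$ the *weight* of $v$. On the event (4.1), $H_1$ is injective on $\mathcal S$. A term is *genuine* if $v=H_1A_v$ for some $A_v\in\mathcal S$, and *spurious* otherwise. Put

$$
f^\circ=\sum_{v\text{ genuine}}b_v\chi_{A_v},\qquad
\Phi=\|f-f^\circ\|^2+\sum_{v\text{ spurious}}b_v^2 .
$$

The estimates $b_v$ are never changed. The remaining task is to find the $A_v$.

To keep the later computations small, draw a uniform binary matrix $P$ with $\lceil\log_2(100|V|^2)\rceil$ rows. It is injective on $V$ with probability at least $0.99$, and the functions $\psi_v(u)=(-1)^{Pv\cdot u}$, $v\in V$, are then orthonormal. If $V$ is empty, we simply return $\hat f=0$.

### 4.2. Follow-up experiments

Later stages use designs tailored to a known set of regressors. The following lemma is a version of results of Chen and Price (2019) and Chkifa and Dolbeault (2024), which rest on the barrier method of Batson, Spielman and Srivastava (2012). We include a proof.

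**Lemma 2.** *Let $\phi_1,\ldots,\phi_N$ be known orthonormal functions on a finite set. Let $F=\sum_ca_c\phi_c+r$, where $r$ is orthogonal to every $\phi_c$. For any integer $\nu\ge1$, a one-stage random design with $(\nu+6)N$ runs gives estimates such that*
$$E\sum_c(\hat a_c-a_c)^2\le5(\|r\|^2+\sigma^2)/\nu.$$

A *grouping* consists of a set of retained terms, a partition of this set into groups, and a known *shift* $D_v\in\mathbb F_2^q$ for each retained term. Its *loss* $\lambda$ is the total weight of the terms not retained.

Given a vector $B_c$ for each group $c$, call $v\in c$ *consistent* if it is genuine and $A_v+D_v=B_c$. The *impurity* $\kappa$ is the weight of the inconsistent retained terms, minimized over the choice of the $B_c$.

On the fraction $x=w+H_1'P'u$, the consistent terms of group $c$ contribute

$$
\chi_{B_c}(w)\sum_v b_v\chi_{D_v}(w)\psi_v(u)
$$

to $f^\circ$. Everything here is known except the multiplier $\chi_{B_c}(w)$. As in the structured garrote of Yuan, Joseph and Zou (2009), initial estimates are frozen and the structure ties their multipliers together. For us the benefit is that the number of runs depends on the number of groups, not on the number of terms.

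A *reading* of a matrix $H$ assigns a vector $\hat h_v$ to each retained term. The term is *right* if it is genuine and $\hat h_v=HA_v$. The *error* of the reading is the weight of the retained terms that are not right.

**Lemma 3.** *Suppose that $H_1$ is injective on $\mathcal S$ and $P$ is injective on $V$. Fix a grouping with $N$ groups, loss $\lambda$ and impurity $\kappa$, a binary $m\times q$ matrix $H$, and an integer $\nu\ge1$. One stage of at most $C\nu Nm$ runs gives a reading of $H$ with expected error at most*
$$C\{\Phi+\kappa+(\lambda+\sigma^2)/\nu\}.$$

### 4.3. Forming the groups

Given a reading of a signature matrix $H$ of range $R$, call $v$ and $v'$ *$r$-near* if $\hat h_v+\hat h_{v'}=HD$ for some $D$ with $|D|\le r$. For $r\le2R$ this can be decided, and $D$ found, by (C.1).

We form new groups with the greedy rule of Charikar et al. (2001). Initially all retained terms are uncovered. Repeat the following $\lceil2s/R\rceil$ times. Choose as center the retained term that maximizes the weight of the uncovered terms $R$-near it. Make a group of all uncovered terms $2R$-near the center, and mark them covered. The new shift of each member is the vector $D$ that links it to the center. Finally, discard the terms that remain uncovered.

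**Lemma 4.** *Suppose that (2.3) and (4.1) hold. The weight discarded by this rule is at most the error of the reading. Within each new group, $A_v+D_v$ is the same for all right terms.*

Stage $j$ of the procedure consists of the following steps.

1. **Read.** If $j=1$, run the initial experiment, retain all terms and set $\hat h_v=v$. If $j\ge2$, read $H_j$ by Lemma 3, using the current grouping and $\nu=k$. If $j=k$, go to step 4.
2. **Merge.** Form new groups and shifts by the greedy rule with $R=R_j$.
3. **Check** (only for $2\le j<k$). Draw a fresh uniform matrix $G_j$ with $\lceil\log_2(100k|V|^2)\rceil$ rows. Obtain a reading $\hat g_v$ of $G_j$ by Lemma 3 with $\nu=k$, treating each term retained after stage $j-1$ as a separate group with zero shift. Within each new group, classify the terms by $\hat g_v+G_jD_v$, and retain only the heaviest class.
4. **Output** (only for $j=k$). For each retained $v$, use (C.1) to look for $\hat A_v$ with $|\hat A_v|\le d$, $H_k\hat A_v=\hat h_v$ and $H_1\hat A_v=v$. Return $\hat f=\sum b_v\chi_{\hat A_v}$, summed over the terms for which it exists.

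The runs of step 3 do not depend on the outcomes of steps 1 and 2, so they belong to the same stage. The check prevents wrongly merged terms from corrupting larger groups later. Without it, our error bound would grow exponentially in $k$.

## 5. Discussions

For interactions of unrestricted order, the two heredity principles help in different ways. Strong heredity bounds the order, and a one-stage design can exploit this. Weak heredity leaves the one-stage run size of the same order as without heredity, but it gives a nearly linear run size when follow-up experiments are allowed.

The results concern orders of magnitude. We have not optimized the constants, and the gain appears only when interactions of high order are possible. The estimate $\hat f$ need not itself be hereditary. Its nearest point in $\mathcal F^W(s,d)$ satisfies (2.4) by the triangle inequality, but we do not claim that this point can be computed in polynomial time.

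We do not know whether the logarithmic gaps in Table 1 can be closed, or whether a bounded number of stages can give a nearly linear run size under weak heredity.

## Appendix: Proofs

We use (C.2) in the following way. Suppose that we observe $y_0=\alpha+e_0$ and $y_l=\alpha(-1)^{z_l\cdot v}+e_l$ for $l\le L$, and decode $v$ from the signs of $y_0y_l$. Bit $l$ is correct unless $e_0^2+e_l^2\ge\alpha^2$. Hence, deterministically,

$$
\alpha^2\,1\{\hat v\ne v\}\le\frac1{\gamma L}\sum_{l=1}^L(e_0^2+e_l^2).
\tag{A.1}
$$

### Proof of Lemma 1

Let $G=\sum_vg(v)\chi_v$. Let $T$ be a uniform binary matrix with $m$ columns and $\log_2M$ rows, and let $w$ be an independent uniform vector. Observe $G$ at the $M$ points $w+T'u$, and average the responses against $(-1)^{y\cdot u}$. This gives

$$
U_w(y)=\sum_{v:\,Tv=y}g(v)\chi_v(w)+\text{noise of variance }\sigma^2/M .
$$

Distinct effects have the same image under $T$ with probability $1/M$, and the signs $\chi_v(w)$ are orthonormal. So, for fixed $v$, the noise and any set of other effects with squared coefficients summing to at most $t$ contribute to $U_w(Tv)$ a variable with second moment at most

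$$
(t+\sigma^2)/M.
\tag{A.2}
$$

Put $s_i=s8^{-i}$, and let $I$ be the first index with $s_I<1$. Let $M_i$ and $M_i^*$ be the least powers of two that are at least $C_0s4^{-i}$ and $C_0^2s2^{-i}$, respectively, where $C_0$ is a large constant.

Start from $\tilde F_0=0$. Round $i=0,\ldots,I-1$ works with $G=F-\tilde F_i$ and has two parts.

* Using one pair $(T,w)$ with $M=M_i$, compute $U_w$ and $U_{w+z_l}$ for $l\le L$. Decode one candidate effect for each $y$, as in (A.1).
* Using a fresh pair $(T,w)$ with $M=M_i^*$, add $\chi_v(w)U_w(Tv)$ to the coefficient of each distinct candidate $v$. This gives $\tilde F_{i+1}$.

The subtraction of $\tilde F_i$ is done in the analysis of the data, so all runs can be chosen in advance. Their number is $\sum_i\{(L+1)M_i+M_i^*\}\le Csm$. The estimate has at most $\sum_iM_i\le Cs$ terms.

We track a set $W_i$ of exceptional effects, and the sum $t_i$ of the squared coefficients of $F-\tilde F_i$ outside $W_i$. Initially $W_0$ is the set in the statement. Let $W_{i+1}$ consist of the members of $W_i$ that collide with another member in the first part, together with the candidates $v$ that collide with a member of $W_i\setminus\{v\}$ in the second part.

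Condition on the past, and suppose that $|W_i|\le s_i$. Then

$$E|W_{i+1}|\le s_i^2/M_i+s_iM_i/M_i^*.$$

Two kinds of effects can make $t_{i+1}$ exceed $t_i$. The first are members of $W_i$ that do not collide in the first part but are not decoded. By (A.1) and (A.2), they contribute at most $2s_i(t_i+\sigma^2)/(\gamma M_i)$ in expectation. The second are candidates outside $W_{i+1}$. By (A.2), they contribute at most $M_i(t_i+\sigma^2)/M_i^*$. Therefore

$$
E|W_{i+1}|\le\epsilon_is_i,\qquad E(t_{i+1}+\sigma^2)\le(1+\epsilon_i)(t_i+\sigma^2),\qquad
\epsilon_i=\frac{2/\gamma+2}{C_02^i}.
$$

Choose $C_0$ so that $8\sum_i\epsilon_i\le0.005$. By Markov's inequality, the event that $|W_i|\le s_i$ for all $i\le I$ has probability at least $0.995$. On this event $W_I$ is empty, so $t_I=\|F-\tilde F_I\|^2$. The expectation of $t_I$ restricted to the event is at most $2(t+\sigma^2)$. A second use of Markov's inequality completes the proof. ∎

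### Proof of Lemma 2

Write $\phi=(\phi_1,\ldots,\phi_N)'$. We choose points $u_i$ and weights $\omega_i>0$ such that, with $\Sigma_i=\sum_{t\le i}\omega_t\phi(u_t)\phi(u_t)'$, the matrix

$$Y_i=\{\Sigma_i+(N-i/3)I\}^{-1}$$

is positive definite with trace one. This holds for $i=0$. Given $Y=Y_i$, put

$$
Z=(Y^{-1}-I/3)^{-1},\qquad p(u)=\frac{\phi(u)'Z^2\phi(u)}{\operatorname{tr}Z-1}-\phi(u)'Z\phi(u).
$$

Since $Y\preceq I$, we have $Y\prec Z\preceq3Y/2$ and $\operatorname{tr}Z-1=\operatorname{tr}(YZ)/3\le\operatorname{tr}(Z^2)/3$. The average of $p$ is therefore at least $3-3/2=3/2$.

Draw $u_{i+1}$ with probability proportional to the positive part of $p$, and set $\omega_{i+1}=1/p(u_{i+1})$. The Sherman–Morrison formula gives $\operatorname{tr}Y_{i+1}=1$. Moreover, for any function $h\ge0$, the expectation of $\omega_{i+1}h(u_{i+1})$ is at most $2/3$ times the average of $h$.

After $6N$ draws, $\Sigma_{6N}\succ NI$. The weighted least squares estimate $\tilde a$ thus satisfies

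$$
E|\tilde a-a|^2\le N^{-1}E\sum_{i\le 6N}\omega_i\{r(u_i)+\varepsilon_i\}^2\le4(\|r\|^2+\sigma^2).
$$

Draw $\nu N$ further independent points with density $|\phi|^2/N$ relative to the uniform distribution. Add to $\tilde a$ the mean of the vectors

$$N\phi(u)\{y-\tilde a'\phi(u)\}/|\phi(u)|^2,$$

where $y$ is the response at $u$. Given $\tilde a$, each vector has mean $a-\tilde a$ and expected squared norm at most $N(\|r\|^2+|\tilde a-a|^2+\sigma^2)$. This gives the stated bound. None of the points depends on a response. ∎

### Proof of Lemma 3

Take vectors $B_c$ that attain the impurity, and let $\alpha_c^2$ be the weight of group $c$. For a level combination $w$, put

$$
F_w(u)=f(w+H_1'P'u),\qquad \phi_{c,w}=\alpha_c^{-1}\sum_{v\in c}b_v\chi_{D_v}(w)\psi_v .
$$

The $\phi_{c,w}$ are known and orthonormal. For genuine $v$, we have $\chi_{A_v}(w+H_1'P'u)=\chi_{A_v}(w)\psi_v(u)$. Consequently,

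$$
F_w=\sum_c\alpha_c\chi_{B_c}(w)\phi_{c,w}+r_w+r_w^*.
$$

Here $r_w^*$ is the contribution to $f^\circ$ of the genuine terms that are not retained. It is orthogonal to every $\phi_{c,w}$, and $\|r_w^*\|^2\le\lambda$. The function $r_w$ is the restriction of $f-f^\circ$ to the fraction, plus a combination of the $\psi_v$ of the inconsistent terms with coefficients at most $2|b_v|$ in absolute value. Hence $E\|r_w\|^2\le2\Phi+8\kappa$ for uniform $w$.

Apply Lemma 2 to $F_w$, with estimates $\hat a_{c,w}$. The squared distance from $F_w$ to the span of the $\phi_{c,w}$ is at most $2\|r_w\|^2+2\lambda$. Also $\sum_c\langle r_w,\phi_{c,w}\rangle^2\le\|r_w\|^2$. It follows that

$$
E\sum_c\{\hat a_{c,w}-\alpha_c\chi_{B_c}(w)\}^2\le C\{\Phi+\kappa+(\lambda+\sigma^2)/\nu\}.
\tag{A.3}
$$

Do this for one uniform $w$ and for $w+H'z_1,\ldots,w+H'z_L$, each of which is also uniform. This takes $(L+1)(\nu+6)N$ runs. Since

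$$\chi_{B_c}(w+H'z_l)=\chi_{B_c}(w)(-1)^{z_l\cdot HB_c},$$

we can decode an estimate of $HB_c$ for every group. By (A.1) and (A.3), the expected weight of the groups decoded wrongly is at most $2/\gamma$ times the right side of (A.3).

For $v\in c$, let $\hat h_v$ be the decoded vector plus $HD_v$. Every consistent term in a correctly decoded group is right, and the inconsistent terms have weight $\kappa$. ∎

### Proof of Lemma 4

By (2.3), the right terms split into $\lceil2s/R\rceil$ pieces, some possibly empty, such that the members of each piece are pairwise $R$-near. We show that the covered weight is at least the total weight of these pieces, which gives the first claim.

Let $K_i$ be the set of terms that are uncovered before step $i$ and are $R$-near its center. We number the pieces as the steps proceed.

If $K_i$ meets an unnumbered piece, give that piece the number $i$. All its members are $2R$-near the center, so they are covered after step $i$. Charge their weights to themselves.

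Otherwise, give the number $i$ to any unnumbered piece. Charge its members that were covered before step $i$ to themselves, and charge the others to $K_i$. By the choice of the center, $K_i$ weighs at least as much as they do. In this case no member of $K_i$ is ever charged to itself. Indeed, $K_i$ misses the pieces numbered $i$ or higher, and the self-charged members of earlier pieces were covered before step $i$.

The sets $K_i$ are disjoint and end up covered, so no weight is used twice. This proves the first claim.

If $v$ and $v'$ are right terms in the same group, then $H(A_v+D_v)=H(A_{v'}+D_{v'})$ and $|D_v+D_{v'}|\le4R$. The second claim follows from (4.1). ∎

### Proof of Theorem 1

It suffices to obtain the error bound $C(k\rho^2+\sigma^2)$ with $n_0=Ck^2sd^{1/k}\ell$ runs. Replicating every run $\lfloor n/n_0\rfloor$ times then gives (2.4).

*Number of runs.* Stage 1 uses at most $CksR_1\ell$ runs. Stage $j\ge2$ starts with at most $\lceil 2s/R_{j-1}\rceil\le3s/R_{j-1}$ groups. Its reading therefore takes at most

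$$Ck(s/R_{j-1})R_j\ell\le Cksd^{1/k}\ell$$

runs, and its check takes at most $Cks\ell$. The total is at most $n_0$. Lemma 2 is applied only on sets of $O(s^2)$ points, so all computations take polynomial time.

*The first stage.* The matrices $H_j$ all satisfy (4.1), except with probability $0.01$. Let $f_{\mathcal S}=\sum_{A\in\mathcal S}\beta_A\chi_A$ and $F_{\mathcal S}(u)=f_{\mathcal S}(H_1'u)$. Because the origin is uniform, $E\|F-F_{\mathcal S}\|^2=\rho^2$. By Markov's inequality and Lemma 1,

$$\|\tilde F-F_{\mathcal S}\|^2\le C(\rho^2+\sigma^2/k)$$

except with probability $0.02$. When $H_1$ is injective on $\mathcal S$, this gives

$$
\Phi=\rho^2+\|\tilde F-F_{\mathcal S}\|^2\le C(\rho^2+\sigma^2/k).
\tag{A.4}
$$

From now on we condition on a first stage for which (A.4) holds, $H_1$ satisfies (4.1), and $P$ is injective on $V$.

*The middle stages.* Let $e_j$ and $e_j^*$ be the errors of the readings of $H_j$ and $G_j$. Let $\lambda_j$ and $\kappa_j$ be the loss and impurity after stage $j$, with $\lambda_0=0$. In stage 1 only the spurious terms fail to be right, so $e_1\le\Phi$. If $k\geq2$, Lemma 4 gives $\lambda_1\le\Phi$ and $\kappa_1\le\Phi$.

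Let $2\le j<k$. The shifts formed in step 2 are independent of $G_j$. Hence, except with probability $0.01/k$, the matrix $G_j$ is injective on the set of vectors $A_v+D_v$ arising from genuine terms in the new groups. Let $\Gamma_j$ be the event that this injectivity and (4.1) hold at stages $2,\ldots,j$, and let $\Gamma_1$ be the sure event. We claim that on $\Gamma_j$,

$$
\lambda_j\le\lambda_{j-1}+2e_j+e_j^*,\qquad \kappa_j\le e_j^*.
\tag{A.5}
$$

By Lemma 4, step 2 discards weight at most $e_j$. Within a new group, the terms that are right in both readings fall in a single class of step 3. So step 3 discards weight at most $e_j+e_j^*$. Finally, the retained terms of a group that are right in the reading of $G_j$ share the value of $G_j(A_v+D_v)$. By injectivity they share $A_v+D_v$. This proves (A.5).

Define

$$
\xi_j=\max_{1\le i\le j}E\big[\{\Phi+(\lambda_i+\sigma^2)/k\}1_{\Gamma_i}\big].
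$$

The grouping into single terms has impurity at most $\Phi$. Lemma 3 therefore gives $E(e_j^*1_{\Gamma_{j-1}})\le C\xi_{j-1}$ for $2\le j<k$. Together with (A.5) and $\kappa_1\le\Phi$, this shows that $E(\kappa_{j-1}1_{\Gamma_{j-1}})\le C\xi_{j-1}$ for $2\le j\le k$. Applying Lemma 3 again,

$$
E(e_j1_{\Gamma_{j-1}})\le C\xi_{j-1},\qquad 2\le j\le k.
$$

The constants here do not depend on $j$. Now (A.5) yields $\xi_j\le(1+C/k)\xi_{j-1}$, and $\xi_1\le2\Phi+\sigma^2/k$. Thus $\xi_{k-1}\le C(\Phi+\sigma^2/k)$, and

$$
E\{(\lambda_{k-1}+e_k)1_{\Gamma_{k-1}}\}\le C(k\Phi+\sigma^2).
\tag{A.6}
$$

*The output.* Since $R_k=d$, every right term has $\hat A_v=A_v$. The condition $H_1\hat A_v=v$ makes all reported effects distinct. Therefore

$$
\|\hat f-f\|\le\sqrt\Phi+\sqrt{\lambda_{k-1}+e_k}+\sqrt{e_k}.
$$

The exceptional events have total probability at most $0.05$: $0.01$ for the $H_j$, $0.02$ for (A.4), $0.01$ for $P$, and $0.01$ for the $G_j$. Markov's inequality applied to (A.6) at level $0.05$, together with (A.4), gives the required bound.

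For $k=1$, we have $\lambda_0=0$ and $e_1\le\Phi$. No groups are formed, so (2.3) is not used and $\mathcal S$ need not be hereditary. ∎

### Proof of Theorem 2

All three parts use Fano's inequality with the same type of prior. Take integers $a\ge0$ and $m,w\ge1$, each at most $s$. Let $\Omega$ be a subcube with uniformly random levels of the first $a$ factors. From the other factors form $m$ disjoint blocks of size $\lfloor(q-a)/m\rfloor\ge q/(4m)$.

Independently for each $j$, choose a uniform $w$-subset $S_j$ of block $j$ and a uniform sign $\eta_j$. The number $Q$ of choices for $S_j$ satisfies

$$
Q\ge\{q/(4s^2)\}^w\ge\max(16,q^{w/6}).
$$

Let

$$
f=\sum_{j=1}^mf_j,\qquad f_j=\mu\eta_j1_\Omega\chi_{S_j},\qquad m\mu^22^{-a}=8\tau .
$$

By Section 2.2, $f$ lies in a weakly hereditary model with at most $m(w+2^a)$ effects, each of order at most $w+a$.

Reveal $\Omega$ after the experiment. Project $\hat f$ on the span of the possible values of $f_j$, and let $\hat S_j$ correspond to the nearest such value. These spans are orthogonal for different $j$. Values with different $S_j$ are at squared distance $16\tau/m$, so each mistake contributes at least $4\tau/m$ to $\|\hat f-f\|^2$.

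With probability at least $2/3$ there are thus at most $m/4$ mistakes, and $\sum_jP(\hat S_j=S_j)\ge m/2$. Write $\mathcal Y$ for the data together with $\Omega$ and the experimenter's random choices. Fano's inequality gives

$$
\sum_jI(S_j;\mathcal Y)\ge m\left(\tfrac12\log Q-\log2\right)\ge\frac{mw\log q}{24}.
\tag{A.7}
$$

By independence, the left side is at most $I(S_1,\ldots,S_m;\mathcal Y)$.

A one-stage design is independent of $\Omega$, so it has at most $n2^{-a}$ runs in $\Omega$ on average. Given the design and $\Omega$, the information is at most the sum of $I(f(x);Y)$ over these runs, because the errors are independent.

(a) Take $m=1$, $w=\lfloor d/2\rfloor$ and $a=\lfloor\log_2(s/2)\rfloor$. Then $f\in\mathcal F^W(s,d)$. On $\Omega$ the function takes two values, so each run there contributes at most $\log2$. Since $2^a>s/4$, (A.7) gives $n\ge csd\log q$.

(b) Take $w=\lfloor d/2\rfloor$, $a=\lfloor\log_2w\rfloor$ and $m=\lfloor s/d\rfloor$. Again $f\in\mathcal F^W(s,d)$. For $x\in\Omega$, the variance of $f(x)$ is $m\mu^2\le4d\tau$. Each run there contributes at most $\frac12\log(1+4d\tau/\sigma^2)\le2\log(1+d\tau/\sigma^2)$. Since $2^amw\ge csd$, the claim follows from (A.7).

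(c) Take $a=0$ and $m=s-1$. Take $w=d$ for $\mathcal F^N$, and $w=1$ for the two hereditary classes. Conditioning on the signs and on the other sets can only increase $I(S_j;\mathcal Y)$, since they are independent of $S_j$. For any sequential design, the chain rule bounds the Kullback–Leibler divergence between the laws of the data under $f$ and under $f-f_j$ by $n\mu^2/(2\sigma^2)$. The second law does not depend on $S_j$, so this also bounds the conditional information. The left side of (A.7) is therefore at most $4n\tau/\sigma^2$. ∎

### Proof of Theorem 3

(a) Let $k=\lceil\log_2s\rceil+1$, and use the ranges $R_j=2^{j-1}$. Run the initial experiment without replication. With probability at least $0.9$, we have $\Phi=0$, the matrix $P$ is injective on $V$, and (4.1) holds for every $H_j$. We work on this event.

Suppose that the reading of $H_j$ has no error, as is the case for $j=1$. By (4.1), two terms are $R_j$-near exactly when $|A_v+A_{v'}|\le R_j$, and decoding then reveals $A_v+A_{v'}$. In place of steps 2 and 3, take as groups the connected components of this relation. Summing along paths to a root of each component gives shifts for which $\lambda=\kappa=0$. By Lemma 3 with $\nu=1$, the reading of $H_{j+1}$ almost surely has no error. Since $R_k\ge s$, step 4 returns $f$.

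Let $N_j$ be the number of groups after stage $j$. List the active effects in the order of their first appearance on the tour of $\mathcal S$. The Hamming distances $d_1,d_2,\ldots$ between consecutive effects sum to at most $2s$, and $N_j\le1+\#\{i:d_i>R_j\}$. Hence

$$
\sum_{j<k}N_jR_j\le\sum_{j<k}R_j+\sum_i\sum_{j:\,R_j<d_i}R_j\le2s+4s .
$$

The total number of runs is at most $Cs\ell+C\ell\sum_{j<k}N_jR_{j+1}\le Cs\ell$. The experiment is stopped if it would exceed this budget, which can happen only outside our event.

(b) Use (A.7) with $a=0$, $m=1$, $w=s-1$ and any $\tau>0$. Each response takes one of two values, so the information is at most $n\log2$ for any design. This gives $n\ge cs\log q$. The one-stage bound is Theorem 2(a).

Finally, suppose that the runs are chosen without randomization, and consider those made when $f=0$. Let $w=\lfloor s/4\rfloor$ and $a=\lfloor\log_2(s/4)\rfloor$. Some subcube $\Omega$ on the first $a$ factors contains at most $n2^{-a}$ of these runs. If $n2^{-a}<\log_2\binom{q-a}{w}$, there are distinct $w$-sets $S$ and $S'$ of the other factors such that $\chi_S=\chi_{S'}$ at all the runs in $\Omega$.

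The nonzero function $1_\Omega(\chi_S-\chi_{S'})$ then belongs to $\mathcal F^W(s,s)$ and produces the same data as $f=0$. No estimate can recover both functions with probability $2/3$. Therefore $n\ge2^a\log_2\binom{q-a}{w}\ge cs^2\log q$. ∎
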